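\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Unbiased and Optimal Model-based Policy Evaluation\\ by Cycle Popping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solving the Bellman equation of an empirical model gives a biased value function. We show that the bias vanishes exactly if a few transitions, selected by Wilson's cycle popping, are discarded before the model is formed. On average, fewer than $H=1/(1-\gamma)$ samples per state are lost. With $n\gg H$ samples per state, the risk of this estimator at any model is at most $1+O(\sqrt{H/n})$ times the least average risk achievable near that model. The bound holds for every quadratic loss, has no additive remainder, and does not depend on the number of states. It determines the minimax risk, including the leading constant, for every prescribed transition graph. For unrestricted models, the minimax risk at a given state is $(27/256+o(1))H^3/n$. The usual plug-in estimator can miss the minimax risk by an arbitrarily large factor. We prove that it is nevertheless admissible, so no estimator improves on it at all models at once.
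\end{abstract}

\section{Introduction}

Policy evaluation is a basic step in most algorithms for reinforcement learning. The model-based approach estimates the dynamics from samples and then treats the estimate as exact. Since the value function depends nonlinearly on the dynamics, the result is biased. This paper determines how much accuracy can be gained over this approach and gives an estimator that achieves the gain.

Fix a policy in a Markov decision process with state space $\mathbb S=\{1,\dots,d\}$ and discount factor $\gamma\in(0,1)$, and write $H=1/(1-\gamma)$. Let $P$ be the transition matrix and $b$ the expected reward vector under the policy. The value function $v$ solves
\[
(I-\gamma P)v=b.
\]
Given $n$ sampled transitions from each state, one forms the empirical estimates $\hat P$ and $\hat b$. The \emph{naive} (or plug-in) solution is $\hat v=(I-\gamma\hat P)^{-1}\hat b$.

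Tang, Ying and Zhu \cite{TYZ}, following Etter and Ying \cite{EY}, asked whether $\hat v$ can be improved by shifting the operator. They multiply $\hat v$ by a scalar. For an oracle choice of this scalar and a fixed model, the relative reduction in mean square error is $O(1/n)$. Their work leads to three questions. Can the bias be removed altogether? What is the smallest achievable error when $d$ and $H$ are large? Can an estimator beat $\hat v$ at every model, as the James--Stein estimator beats the sample mean?

\paragraph{Contributions.}
We answer these questions with one tool, the change of measure by $\det(I-\gamma\hat P)$.
\begin{itemize}
\item Discarding certain cycles from the data makes the model-based estimate exactly unbiased, for every model and every $n\ge1$ (Theorem~\ref{thm:unbiased}).
\item Our main result is that this estimator is locally optimal up to the factor $1+O(\sqrt{H/n})$, at every model and for every quadratic loss (Theorem~\ref{thm:local}). The implied constant is absolute. As a consequence we obtain the minimax risk with its leading constant for every transition graph (Theorem~\ref{thm:minimax} and Corollary~\ref{cor:constant}). The naive solution can exceed this risk by a factor of order $dH/n$.
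\item The naive solution is admissible for every $n$, $d$ and $\gamma$ and every fixed quadratic loss (Theorem~\ref{thm:admissible}).
\end{itemize}

\paragraph{Related work.}
The bias of $\hat v$ was approximated in \cite{MSST}. For trajectory data, Gr\"unew\"alder and Obermayer \cite{GO} construct an unbiased estimator by conditioning the Monte Carlo estimator. They also show that, in their setting, estimators satisfying a Bellman equation are typically biased when there are cycles.

The worst-case $l_\infty$ error of model-based methods is known up to logarithmic factors \cite{AMK,LWCC}, and now up to constant factors \cite{ZC}. Instance-dependent bounds appear in \cite{PW,KPRWJ}. Khamaru et al.\ \cite{KPRWJ} identify the exact local minimax risk as $n\to\infty$ with the model fixed. Their finite-sample comparison loses constant and logarithmic factors and needs $n\gtrsim H^2$. For quadratic losses, our comparison has leading constant one as soon as $n\gg H$.

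Cycle popping is due to Wilson \cite{Wilson}. The random forests it produces give unbiased estimates of the resolvent of a known graph \cite{AG,PABT}, which is essentially the case $n=1$ of Theorem~\ref{thm:unbiased}. Derezi\'nski, Warmuth and Hsu \cite{DWH} remove the bias of least squares by adding a determinantal sample to an i.i.d.\ sample. Theorem~\ref{thm:unbiased} combines these two ideas. The prior in our lower bound is a reweighted Bayesian bootstrap \cite{Rubin}, and the admissibility proof uses the stepwise Bayes method \cite{Brown,MGSV}.

\paragraph{Contents.}
Section~\ref{sec:main} defines the estimator and states the results. Section~\ref{sec:practical} gives the algorithm for a fixed data set and two examples. The proofs are in Section~\ref{sec:proofs}, except for the computation of the constant $27/256$, which is in the appendix.

\section{Cycle Popping for Policy Evaluation}\label{sec:main}

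\subsection{Problem setup.}
A sample is a pair $z=(r,s')\in\cZ=[0,1]\times\mathbb S$ consisting of a reward and a next state. A \emph{model} is a tuple $\mu=(\mu_1,\dots,\mu_d)$ of probability measures on $\cZ$, which we call its rows. We write $\mu_i(g)=\int g\,d\mu_i$. A model determines $P_{ij}=\mu_i(s'=j)$ and $b_i=\mu_i(r)$, and hence
\[
A=I-\gamma P,\qquad G=A^{-1},\qquad D=\det A>0,\qquad v=Gb.
\]
We write $D(\nu)$, $v(\nu)$ and so on when the model needs to be specified.

\begin{itemize}
\item[] \textbf{Assumption 1}: State $i$ has a stack of i.i.d.\ samples $Z_{i,1},Z_{i,2},\dots$ with law $\mu_i$. Different stacks are independent.
\end{itemize}

An estimator has \emph{budget} $n$ if it uses only the first $n$ samples of each stack. It may be randomized. The naive solution is $\hat v=v(\hat\mu)$, where $\hat\mu_i$ is the empirical measure of these samples.

The loss is $\|x\|_W^2=x^\top Wx$ for a positive semidefinite matrix $W$. This includes the $l_2$ norm, the error at one state, and the error in the value of an initial distribution. The limit of $n\operatorname{cov}[\hat v]$ at a fixed model is the Cram\'er--Rao matrix
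\[
\Sigma(\mu)=G\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)G^\top,
\qquad \sigma_i^2=\mu_i(\xi_i^2),\qquad \xi_i(r,s')=r+\gamma v_{s'}-v_i .
\]

A \emph{support class} is a set $\cC=\{\mu:\mu_i(E_i)=1\text{ for all }i\}$, where the $E_i\subset\cZ$ are nonempty Borel sets. Examples are the class of all models, and the class of all models with a prescribed transition graph or prescribed deterministic rewards. We put
\[
\Lambda=\Lambda(\cC,W)=\sup_{\mu\in\cC}\tr\bigl(W\Sigma(\mu)\bigr).
\]
Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

\subsection{Exact removal of the bias.}
Declare each sample \emph{live} with probability $\gamma$, independently of everything else. Draw an arrow $i\to j$ if the top sample of stack $i$ is live and has next state $j$. If the arrows contain a cycle, possibly a loop, \emph{pop} it by discarding the top sample of every state on it. Repeat until there is no cycle.

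Let $N_i$ be the number of samples discarded from stack $i$. The vector $N=(N_i)$ does not depend on the order of popping \cite{Wilson}. Let $\tilde\mu_i$ be the empirical measure of the next $n_i$ samples of stack $i$, whether live or not, and set
\[
\tilde v=v(\tilde\mu).
\]

\begin{theorem}\label{thm:unbiased}
The popping stops almost surely, with $\E N_i=G_{ii}-1<H$ and $\PP(N_i\ge k)\le\gamma^k$. For all $n_1,\dots,n_d\ge1$ and every bounded measurable $F$,
\begin{equation}\label{eq:tilt}
\E[F(\tilde\mu)\mid N]=\frac{\E[D(\hat\mu)F(\hat\mu)]}{D(\mu)},
\end{equation}
where $\hat\mu_i$ is the empirical measure of the first $n_i$ samples of stack $i$. In particular, $\E[\tilde v\mid N]=v$.
\end{theorem}

Thus $\tilde\mu$ is in general a biased estimate of the model, and its bias cancels the nonlinearity of the Bellman equation exactly.

\subsection{Lower and upper bounds for the risk.}
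In this subsection $n_i=n$ for all $i$. The first result compares the covariance of $\tilde v$ with the Cram\'er--Rao matrix.

\begin{theorem}\label{thm:cov}
If $n>3H$, then
\[
\frac{\Sigma(\mu)}{n+3H}\ \preceq\ \operatorname{cov}[\tilde v]\ \preceq\ \frac{\E\,\Sigma(\mu')}{n-3H}.
\]
Here $\mu'$ is a cycle-popped model with random sample sizes, all at least $n$, whose law depends only on $n$, $H$ and $d$. In particular, $\E\|\tilde v-v\|_W^2\le\Lambda/(n-3H)$ on every support class.
\end{theorem}

No lower bound for all estimators can hold at a single model, because a constant estimator may be exactly right there. We therefore average over nearby models. Given $\mu$ and an integer $m\ge1$, draw $m$ samples from each $\mu_i$ and give them independent $\mathrm{Dirichlet}(1,\dots,1)$ weight vectors. This produces a random model $\nu$. Let $\Pi_{\mu,m}$ be its law multiplied by the density $D(\nu)/D(\mu)$.

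The prior $\Pi_{\mu,m}$ is carried by every support class that contains $\mu$. It concentrates around $\mu$ at the scale $m^{-1/2}$, in the sense that for each $i$ and each measurable $g:\cZ\to[0,1]$,
\begin{equation}\label{eq:local}
\Pi_{\mu,m}\bigl(|\nu_i(g)-\mu_i(g)|>t\bigr)\le 2He^{-mt^2}.
\end{equation}
This is proved together with the next theorem.

\begin{theorem}\label{thm:local}
For every model $\mu$, every $W$, all $m,n\ge1$, and every estimator $\delta$ with budget $n+m$,
\[
\int\E_\nu\|\delta-v(\nu)\|_W^2\ \Pi_{\mu,m}(d\nu)\ \ge\
\Bigl(1-C\Bigl(\frac Hm+\frac mn\Bigr)\Bigr)\,\E_\mu\|\tilde v-v(\mu)\|_W^2 .
\]
For $m=\lceil\sqrt{nH}\,\rceil$, the factor is $1-O(\sqrt{H/n})$.
\end{theorem}

This is a finite-sample counterpart of the local asymptotic minimax theorem. The competitor $\delta$ may know $\mu$, and in the nontrivial range it has more samples than $\tilde v$ uses on average. The matrix $W$ may also depend on $\mu$, so one can take the residual norm of \cite{TYZ} at the center, $W=A(\mu)^\top A(\mu)$. The bound is purely multiplicative. It remains informative when $\tr(W\Sigma(\mu))$ is negligible and the risk comes from higher-order terms.

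We turn to the minimax risk with a fixed budget,
\[
\mathcal R_n(\cC,W)=\inf_{\delta\text{ with budget }n}\ \sup_{\mu\in\cC}\ \E_\mu\|\delta-v(\mu)\|_W^2 .
\]

\begin{theorem}\label{thm:minimax}
Let $\cC$ be a support class and $L=\lceil2H\log(4dn)\rceil$. Then
\[
\Bigl(1-C\sqrt{\frac Hn}\Bigr)\frac\Lambda n\ \le\ \mathcal R_n(\cC,W)\ \le\ \frac{\Lambda}{n-L-3H}+\frac{\Lambda}{n^2}.
\]
The lower bound holds for all $n$. The upper bound holds for $n>L+3H$ and is achieved by Algorithm~\ref{alg}, which depends on neither $\cC$ nor $W$.
\end{theorem}

\begin{corollary}\label{cor:constant}
Let $\cC$ be the class of all models on $d\ge2$ states, and let the loss be the squared error at a given state. Then $\Lambda=\bigl(\frac{27}{256}+O(H^{-1/2})\bigr)H^3$. Hence, if $H\to\infty$ and $n/(H\log(dn))\to\infty$,
\[
\mathcal R_n=\Bigl(\frac{27}{256}+o(1)\Bigr)\frac1{n(1-\gamma)^3}.
\]
\end{corollary}

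For large $H$ and $n=O(H)$, the lower bound and the monotonicity of $\mathcal R_n$ in $n$ show that this minimax risk is of order $H^2$, the same as for the estimate $0$. So $n\gg H$ is the whole range in which accurate estimation is possible in the worst case.

\subsection{Admissibility of the naive solution.}
Section~\ref{sec:examples} shows that $\tilde v$ can be far better than $\hat v$. However, no improvement can be uniform.

\begin{theorem}\label{thm:admissible}
Let $\cC$ be a support class, let $W$ be fixed, and let $n\ge1$. Suppose that an estimator $\delta$ with budget $n$ satisfies
\[
\E_\mu\|\delta-v(\mu)\|_W^2\le\E_\mu\|\hat v-v(\mu)\|_W^2\qquad\text{for all }\mu\in\cC .
\]
Then, for every data set in $E_1^n\times\dots\times E_d^n$, one has $\|\delta-\hat v\|_W=0$ almost surely.
\end{theorem}

In particular, every data-driven operator shift that changes $\hat v$ has a strictly larger $l_2$ risk at some model.

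\begin{remark}
Theorem~\ref{thm:admissible} requires the same $W$ for all models, so it does not cover the residual norm. It also does not cover parametric reward families such as the Gaussian, which are not support classes.
\end{remark}

\section{Practical algorithm}\label{sec:practical}

\subsection{Algorithm.}
Suppose that exactly $n$ samples per state are available. Since \eqref{eq:tilt} holds conditionally on $N$, one may take $n_i=n-N_i$ and keep everything that was not popped. This gives Algorithm~\ref{alg}, which has no tuning parameter.

\begin{algorithm}[ht]
\caption{Policy evaluation with cycle popping}\label{alg}
\begin{algorithmic}[1]
\Require A stack of $n$ samples for each state; the discount factor $\gamma$
\State Declare each sample live independently with probability $\gamma$
\While{the live top samples contain a cycle}
\State Discard the top sample of each state on the cycle
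\If{a stack is empty} \Return $\hat v$, computed from the original data \EndIf
\EndWhile
\State Form the empirical $\tilde P$ and $\tilde b$ from all remaining samples
\State \Return $(I-\gamma\tilde P)^{-1}\tilde b$
\end{algorithmic}
\end{algorithm}

A stack runs empty with probability at most $d\gamma^n$. Conditionally on this not happening, the output is exactly unbiased. If cycles are found by following the arrows as in Section~\ref{sec:pf1}, the popping reads at most $\tr G\le dH$ samples on average. The remaining cost is one linear solve, as for the naive solution.

\subsection{Examples.}\label{sec:examples}
Both examples are worked out analytically, with $n\ge6H$.

\paragraph{The average value over many states.}
Take $k$ states with reward $1$ and one absorbing state with reward $0$. State $i\le k$ moves to the absorbing state with unknown probability $q_i$ and otherwise stays in place. These models form a support class. With $\psi(q)=1/(1-\gamma+\gamma q)$, one has $v_i=\psi(q_i)$, and $\Sigma$ is diagonal with
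\[
\Sigma_{ii}=\gamma^2q_i(1-q_i)\psi(q_i)^4\le H^3.
\]
For the target $k^{-1}\sum_{i\le k}v_i$, this gives $\Lambda\le H^3/k$.

Now let $q_i=q=1/H$ and $\Delta=\hat q_i-q$. The bias of $\hat v_i$ equals $\gamma^2\psi(q)^2\E[\Delta^2\psi(\hat q_i)]$. Since $\E\Delta^3\le\E\Delta^2/n$, one has $\E[\Delta^2/\psi(\hat q_i)]\le3\E\Delta^2/H$. The Cauchy--Schwarz inequality then gives $\E[\Delta^2\psi(\hat q_i)]\ge H\E\Delta^2/3=\gamma/(3n)$. Therefore
\begin{equation}\label{eq:bias}
\E\hat v_i-v_i\ge\frac{\gamma^3H^2}{12n}.
\end{equation}
Averaging over $i$ does not reduce this bias. The worst-case risk of the naive solution is thus at least $\gamma^6kH/(144n)$ times $\Lambda/n$. It needs $n\gtrsim kH$ to be minimax up to a constant, whereas Algorithm~\ref{alg} needs only $n\gg H\log(kn)$.

\paragraph{The $l_2$ norm.}
In the same model take $k=n$, and add $n^2$ states with reward $0$ that jump uniformly to one of the first $k$ states. All cycles are loops, so the stacks are popped independently. By Theorem~\ref{thm:cov}, $\tilde v_i$ has variance at most $2H^3/n$ for $i\le k$. The error at an added state is $\gamma$ times a weighted average of these $k$ independent errors, and the squared weights have expected sum at most $2/n$. Together with \eqref{eq:bias}, this gives
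\[
\E\|\tilde v-v\|_2^2\le6H^3,\qquad \E\|\hat v-v\|_2^2\ge\gamma^8H^4/144 .
\]
Cycle popping here reduces the mean square error by a factor of order $H$, however large $n$ is.

\section{Proofs}\label{sec:proofs}

\subsection{Determinant identities.}
Fix $\ell\in\R^d$ and define the following functions of a model:
\[
f=\ell^\top v,\quad w=G^\top\ell,\quad \Phi=Df^2,\quad \Psi_i=Dw_i^2\sigma_i^2,\quad \Psi=\sum_i\Psi_i=D\,\ell^\top\Sigma\ell .
\]
Every $W$ is a sum of matrices $\ell\ell^\top$, so it suffices to prove Theorems~\ref{thm:cov} and~\ref{thm:local} for the scalar $f$.

\begin{lemma}\label{lem:det}
Let $\nu$ be a random model with independent rows and $\E\nu_i=\mu_i$. Then $\E D(\nu)=D(\mu)$ and $\E[D(\nu)v(\nu)]=D(\mu)v(\mu)$. Consequently, for every $a\in\R$,
\begin{equation}\label{eq:pyth}
\E\bigl[D(\nu)(a-f(\nu))^2\bigr]=D(\mu)(a-f(\mu))^2+\E\Phi(\nu)-\Phi(\mu),
\end{equation}
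and $\E\Phi(\nu)\ge\Phi(\mu)$.
\end{lemma}

\begin{proof}
By Cramer's rule, $Dv_s$ is the determinant of $A$ with column $s$ replaced by $b$. Row $i$ of this matrix, like row $i$ of $A$, is an affine function of $\mu_i$ alone. Hence $D$ and $Dv$ are affine in each row, and the first two identities follow by integrating one row at a time. Expanding the square gives \eqref{eq:pyth}. Taking $a=f(\mu)$ gives the last claim.
\end{proof}

For a model $\mu$, define
\[
\kappa_{ij}(r,s')=\gamma G_{s'j}-\gamma(PG)_{ij}.
\]
Both $\xi_i$ and $\kappa_{ij}$ have mean zero under $\mu_i$. The entries of $G$ lie in $[0,H]$, so $|\kappa_{ij}|\le H$ and $1-\kappa_{ii}=G_{ii}-\gamma G_{s'i}\le H$.

Suppose that $\nu$ differs from $\mu$ only in row $i$. The matrix determinant lemma and the Sherman--Morrison formula give
\begin{equation}\label{eq:one}
\frac{D(\nu)}{D}=1-\nu_i(\kappa_{ii}),\qquad
G(\nu)e_i=\frac{Ge_i}{1-\nu_i(\kappa_{ii})},\qquad
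v(\nu)-v=\frac{\nu_i(\xi_i)\,Ge_i}{1-\nu_i(\kappa_{ii})},
\end{equation}
where unlabeled quantities refer to $\mu$. If $\nu$ differs from $\mu$ only in rows $i\ne j$, then
\begin{equation}\label{eq:two}
D(\nu)/D=(1-\nu_i(\kappa_{ii}))(1-\nu_j(\kappa_{jj}))-\nu_i(\kappa_{ij})\,\nu_j(\kappa_{ji}).
\end{equation}

\subsection{Proof of Theorem \ref{thm:unbiased}.}\label{sec:pf1}
We use Wilson's lemma \cite{Wilson}: for any fixed stacks, either every order of popping continues forever, or every order stops and discards the same samples. In his terminology, a sample that is not live points to the root.

Choose the following order. Start at $i$ and follow the arrows, popping each cycle as it closes, until a sample that is not live is reached. Freeze the states on the remaining path. Repeat from an unfrozen state, now stopping also at frozen states. Every step reads a new sample, so each walk stops almost surely. The first walk is the Markov chain started at $i$ and killed with probability $1-\gamma$ per step, and $N_i$ is its number of returns to $i$. This gives $\E N_i=G_{ii}-1$ and $\PP(N_i\ge k)\le\gamma^k$.

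For a vector $\mathbf k=(k_i)$, let $B_{\mathbf k}$ be the event that some sequence of pops discards exactly the first $k_i$ samples of each stack $i$. This event depends only on those samples and their marks. By Wilson's lemma, $N=\mathbf k$ if and only if $B_{\mathbf k}$ occurs and the samples in positions $k_i+1$ form no cycle. Given $N$, the remaining stacks are therefore distributed as the original stacks conditioned on having no cycle on top.

Let $z=(z_1,\dots,z_d)$ be the top samples, and let $\delta_z$ be the model with rows $\delta_{z_i}$. Its transitions define a map of $\mathbb S$ to itself. The cycles $c$ of this map are disjoint. Given $z$, the probability that none of them is entirely live is
\[
\prod_c(1-\gamma^{|c|})=D(\delta_z).
\]
The equality holds because, after reordering the states, $A(\delta_z)$ is block triangular with one block for each cycle and ones elsewhere on the diagonal.

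By Lemma~\ref{lem:det}, the remaining samples thus have density $D(\delta_z)/D(\mu)$ with respect to i.i.d.\ samples. For i.i.d.\ samples, the rows $\delta_{z_i}$ are independent given $\hat\mu$, with conditional means $\hat\mu_i$. Hence $\E[D(\delta_z)\mid\hat\mu]=D(\hat\mu)$, which proves \eqref{eq:tilt}. Unbiasedness follows by taking $F=v$ and applying Lemma~\ref{lem:det} once more. \qed

\subsection{Proof of Theorem \ref{thm:cov}.}
We prove a lower and an upper bound on the growth of $\E\Phi$, both in terms of $\Psi$. The first lemma is the reason that $d$ does not appear in the lower bound. Its proof uses the total variance argument familiar from \cite{AMK}.

\begin{lemma}\label{lem:K}
Let $K_{ij}=\mu_i(\kappa_{ij}^2)$. For every $u\in\R^d$, one has $\sum_{i,j}u_iu_j\sqrt{K_{ij}K_{ji}}\le2H\|u\|_2^2$.
\end{lemma}

\begin{proof}
Fix $j$, let $g=Ge_j$, and let $g^2$ be its entrywise square. Since $\gamma Pg=g-e_j$,
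\[
K_{ij}=\gamma^2(Pg^2)_i-(g_i-\mathbf 1_{i=j})^2\le-(Ag^2)_i+2H\mathbf 1_{i=j}.
\]
The vector $p=G^\top\mathbf 1$ is positive and satisfies $p^\top A=\mathbf 1^\top$. Therefore $\sum_ip_iK_{ij}\le2Hp_j$. Now sum the inequality
\[
2u_iu_j\sqrt{K_{ij}K_{ji}}\le u_j^2\,\frac{p_iK_{ij}}{p_j}+u_i^2\,\frac{p_jK_{ji}}{p_i}
\]
over $i$ and $j$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\nu$ have independent rows with $\E\nu_i=\mu_i$. Suppose that there are numbers $x_i>0$ and $y_i$ such that, for all bounded $g$ with $\mu_i(g)=0$,
\[
\E\,\nu_i(g)^2=x_i\,\mu_i(g^2),\qquad \E\,\nu_i(g)^3=y_i\,\mu_i(g^3).
\]
Put $\eta=\max_i(2x_i+|y_i|/x_i)$. Then
\[
\E\Phi(\nu)-\Phi(\mu)\ge\frac{\min_ix_i}{1+H\eta}\,\Psi(\mu).
\]
\end{lemma}

\begin{proof}
By polarization, the two moment identities also hold for products of different centered functions. Let $Q$ be the probability measure with density $D(\nu)/D(\mu)$. Under $Q$, the variable $f(\nu)$ has mean $f(\mu)$ and variance $(\E\Phi(\nu)-\Phi(\mu))/D(\mu)$. Put
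\[
\varphi_i=w_i\xi_i,\qquad S=\sum_i\nu_i(\varphi_i),\qquad q=\sum_ix_i\,\mu_i(\varphi_i^2).
\]
We may assume $q>0$. Integrating $D(\nu)(f(\nu)-f(\mu))/D(\mu)$ over all rows other than $i$ gives $\nu_i(\varphi_i)$, by Lemma~\ref{lem:det} and \eqref{eq:one}. Hence $\operatorname{cov}_Q(f(\nu),S)=q$.

Let $a_{ij}=x_i\,\mu_i(\varphi_i\kappa_{ij})$. In the same way, \eqref{eq:one} and \eqref{eq:two} give
\begin{gather*}
\E_Q\nu_i(\varphi_i)=-a_{ii},\qquad
\E_Q\nu_i(\varphi_i)^2=x_i\,\mu_i(\varphi_i^2)-y_i\,\mu_i(\kappa_{ii}\varphi_i^2),\\
\E_Q[\nu_i(\varphi_i)\nu_j(\varphi_j)]=a_{ii}a_{jj}-a_{ij}a_{ji}\qquad(i\ne j).
\end{gather*}
Since $|a_{ij}|\le x_i\,\mu_i(\varphi_i^2)^{1/2}K_{ij}^{1/2}$, Lemma~\ref{lem:K} yields
\begin{align*}
\operatorname{var}_QS&=q-\sum_iy_i\,\mu_i(\kappa_{ii}\varphi_i^2)-\sum_{i,j}a_{ij}a_{ji}\\
&\le q+H\sum_i(|y_i|+2x_i^2)\,\mu_i(\varphi_i^2)\ \le\ (1+H\eta)\,q .
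\end{align*}
By the Cauchy--Schwarz inequality, $\operatorname{var}_Qf(\nu)\ge q/(1+H\eta)$. Finally, $D(\mu)q\ge\Psi(\mu)\min_ix_i$.
\end{proof}

A \emph{round of step $\theta$} replaces each row $\mu_i$ by $\mu_i^+=\mu_i+\theta(\delta_{Y_i}-\mu_i)$, where the $Y_i\sim\mu_i$ are independent. We allow $\theta<0$ provided that each $\mu_i^+$ is almost surely a probability measure. For $\tau\in[0,1]$, let $\mu^\tau$ be the model in which each row is replaced with probability $\tau$, independently.

\begin{lemma}\label{lem:upper}
If $h=H|\theta|<1/2$, then
\[
\frac{d}{d\tau}\E\Phi(\mu^\tau)\le\frac{\theta^2}{(1-2h)^2}\,\E\Psi(\mu^\tau).
\]
\end{lemma}

\begin{proof}
The expectation is affine in each of the $d$ replacement probabilities. Its derivative is therefore the sum over $i$ of $\E[\Phi(\lambda^+)-\Phi(\lambda)]$, where $\lambda$ and $\lambda^+$ agree with $\mu^\tau$ outside row $i$ and have $i$-th rows $\mu_i$ and $\mu_i^+$.

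Fix $i$ and condition on the other rows. Let unlabeled quantities refer to $\lambda$, and put
\[
J=1-\theta\kappa_{ii}(Y_i)\in[1-h,1+h],\qquad c=\theta\,\xi_i(Y_i)/J.
\]
By \eqref{eq:one}, $D(\lambda^+)=JD$, $w_i(\lambda^+)=w_i/J$ and $v(\lambda^+)=v+c\,Ge_i$. Then \eqref{eq:pyth} gives
\begin{equation}\label{eq:step}
\E\Phi(\lambda^+)-\Phi(\lambda)=Dw_i^2\,\E[Jc^2]\le\frac{\theta^2}{1-h}\Psi_i(\lambda).
\end{equation}

The function $\xi_i$ of the model $\lambda^+$ differs from that of $\lambda$ by $c(\gamma G_{s'i}-G_{ii})$. This is at most $h|\xi_i(Y_i)|/(1-h)$ in absolute value. Also $\E\mu_i^+(\xi_i^2)=\sigma_i^2$. The triangle inequality for the norm $(\E\mu_i^+(\cdot^2))^{1/2}$ gives $\E\sigma_i^2(\lambda^+)\ge\sigma_i^2(1-2h)^2/(1-h)^2$. Thus
\[
\E\Psi_i(\lambda^+)=Dw_i^2\,\E\bigl[\sigma_i^2(\lambda^+)/J\bigr]
\ge\frac{(1-2h)^2}{(1+h)(1-h)^2}\Psi_i(\lambda)\ge\frac{(1-2h)^2}{1-h}\Psi_i(\lambda).
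\]
The last factor is at most one, so the same lower bound holds for $(1-\tau)\Psi_i(\lambda)+\tau\E\Psi_i(\lambda^+)$. This is the conditional mean of $\Psi_i(\mu^\tau)$. Combine this with \eqref{eq:step}, take expectations, and sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
Let $\hat\mu^{(k)}$ be the empirical model of the first $k$ samples of each stack. By Theorem~\ref{thm:unbiased} and \eqref{eq:pyth},
\begin{equation}\label{eq:var}
D(\mu)\operatorname{var}(\ell^\top\tilde v)=\E\Phi(\hat\mu^{(n)})-\Phi(\mu).
\end{equation}
Lemma~\ref{lem:lower} with $x_i=1/n$ and $y_i=1/n^2$ gives the lower bound.

Given $\hat\mu^{(k+1)}$, the model $\hat\mu^{(k)}$ arises by deleting a uniformly chosen sample from each row. This is a round of step $-1/k$. Let $\hat\mu^{(k,\tau)}$ be the interpolating model. It is distributed as an empirical model whose rows independently have $k$ samples with probability $\tau$, and $k+1$ samples otherwise. By bounded convergence, $\E\Phi(\hat\mu^{(k)})\to\Phi(\mu)$. Lemma~\ref{lem:upper} now gives
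\[
\operatorname{var}(\ell^\top\tilde v)\le\sum_{k\ge n}\frac1{(k-2H)^2}\int_0^1\frac{\E\Psi(\hat\mu^{(k,\tau)})}{D(\mu)}\,d\tau .
\]
By \eqref{eq:tilt}, the integrand is the mean of $\ell^\top\Sigma\ell$ at the cycle-popped model with the same sample sizes. Define $\mu'$ by drawing $\tau$ uniformly and $k\ge n$ with probability proportional to $(k-2H)^{-2}$. These weights sum to at most $1/(n-3H)$, which gives the upper bound. The last assertion holds because $\mu'\in\cC$ almost surely when $\mu\in\cC$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}.}
We join $\mu$ to a draw $\nu$ from the prior by a sequence of rounds. The variance of $\tilde v$ is the part of the prior variance accumulated in the first rounds. The Bayes risk is at least the part left after the last round. Lemmas~\ref{lem:lower} and~\ref{lem:upper} together compare these two parts.

Put $\varepsilon=H/m+m/n$. We may assume that $\varepsilon$ is below a small absolute constant, since otherwise the claim is trivial for large $C$.

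\paragraph{The sequence of rounds.}
Make the following construction independently for each state $i$, whose index we suppress on the samples. Draw $Z_1,Z_2,\dots$ i.i.d.\ from $\mu_i$. Let $\nu_i$ give $\mathrm{Dirichlet}(1,\dots,1)$ weights to $Z_1,\dots,Z_m$. Then draw $X_1,X_2,\dots$ i.i.d.\ from $\nu_i$. The symbol $\E$ refers to this construction, without reweighting by $D$.

For $k\ge m$, let $\hat\mu^{(k)}$ be the empirical model of the lists $(Z_1,\dots,Z_k)$. Let $\check\mu^{(k)}$ be that of the lists $(Z_1,\dots,Z_m,X_1,\dots,X_{k-m})$. With $M=n+2m$, consider
\[
\cdots\to\hat\mu^{(m+1)}\to\hat\mu^{(m)}=\check\mu^{(m)}\to\check\mu^{(m+1)}\to\cdots\to\check\mu^{(M)} .
\]
The \emph{deletion round} ending at $\hat\mu^{(k)}$ has step $-1/k$. Given the list defining $\check\mu^{(k)}_i$, Dirichlet conjugacy shows that $\nu_i$ is distributed as a $\mathrm{Dirichlet}(1,\dots,1)$ weighting of its $k$ entries. In particular, the next $X$ has law $\check\mu_i^{(k)}$. The \emph{addition round} ending at $\check\mu^{(k)}$ therefore has step $1/k$.

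For a model $\lambda$ in this sequence, or interpolated within a round, set $R(\lambda)=\E\Phi(\nu)-\E\Phi(\lambda)$. Also set $R_\infty=\E\Phi(\nu)-\Phi(\mu)=\lim_kR(\hat\mu^{(k)})$. By \eqref{eq:var},
\begin{equation}\label{eq:first}
D(\mu)\operatorname{var}(\ell^\top\tilde v)=R_\infty-R(\hat\mu^{(n)}).
\end{equation}
Apply $\delta$ to the samples $X_1,\dots,X_{n+m}$. Use \eqref{eq:pyth} conditionally on the lists defining $\check\mu^{(M)}$ and on the randomization of $\delta$. This gives
\begin{equation}\label{eq:last}
D(\mu)\int\E_\nu(\ell^\top\delta-f(\nu))^2\,\Pi_{\mu,m}(d\nu)
=\E\bigl[D(\nu)(\ell^\top\delta-f(\nu))^2\bigr]\ge R(\check\mu^{(M)}).
\end{equation}

\paragraph{Conditional moments.}
At any point of a round, condition on which rows have been replaced and on the current unordered lists. The rows of $\nu$ remain independent. If the list in row $i$ has length $k$, then $\nu_i$ is a $\mathrm{Dirichlet}(1,\dots,1)$ weighting of a uniformly chosen sublist of length $p$. Here $p=m$ in deletion rounds and $p=k$ in addition rounds.

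The resulting weights $\omega_1,\dots,\omega_k$ are exchangeable and sum to one, with
\[
k\,\E\omega_1^2=\frac2{p+1},\qquad k\,\E\omega_1^3=\frac6{(p+1)(p+2)}.
\]
Expand the square and the cube of $\sum_j\omega_jg_j$, where $\sum_jg_j=0$. This shows that Lemma~\ref{lem:lower} applies at the current model with
\begin{align*}
x_i&=k\,\E[\omega_1^2-\omega_1\omega_2]=\frac{2k/(p+1)-1}{k-1}\in\Bigl[\frac1{p+1},\frac2{p+1}\Bigr],\\
y_i&=k\,\E[\omega_1^3-3\omega_1^2\omega_2+2\omega_1\omega_2\omega_3].
\end{align*}
H\"older's inequality gives $|y_i|\le3k\,\E\omega_1^3\le18x_i^2$.

Put $T=2/(m+1)$. In the deletion round ending at length $k$, we have $\min_ix_i\ge T-1/k$ and $\eta\le40/m$. In the addition round ending at length $k$, we have $\min_ix_i\ge1/(k+1)$ and $\eta\le40/k$.

\paragraph{A differential inequality.}
Let $\lambda^\tau$ interpolate a round. Lemma~\ref{lem:upper}, applied conditionally on the start of the round, bounds $-\frac d{d\tau}R(\lambda^\tau)$ by a multiple of $\E\Psi(\lambda^\tau)$. Lemma~\ref{lem:lower}, applied conditionally as above, bounds $\E\Psi(\lambda^\tau)$ by a multiple of $R(\lambda^\tau)$. Hence $-R'\le c_kR$ in deletion rounds and $-R'\le c_k'R$ in addition rounds, where
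\[
c_k=\frac{1+40H/m}{(k-2H)^2\,(T-1/k)},\qquad c_k'=\frac{(1+40H/k)(k+1)}{(k-2H)^2}.
\]
A round thus multiplies $R$ by at least $e^{-c_k}$ or $e^{-c_k'}$, respectively.

We have $c_k=(1+O(H/m))/(k(Tk-1))$ and $c_k'=1/k+O(H/k^2)$. Since $\int_m^\infty\frac{dt}{t(Tt-1)}=\log\frac{2m}{m-1}$, it follows that
\[
\sum_{k\ge n}c_k\le(1+O(\varepsilon))\frac m{2n},\qquad
\sum_{k\ge m}c_k\le\log2+O(\varepsilon),\qquad
\sum_{k=m+1}^Mc_k'\le\log\frac nm+O(\varepsilon).
\]
The first estimate and $1-e^{-t}\le t$ give
\[
R_\infty-R(\hat\mu^{(n)})\le(1+O(\varepsilon))\frac m{2n}R_\infty .
\]
The other two give
\[
R(\check\mu^{(M)})\ge(1-O(\varepsilon))\frac m{2n}R_\infty .
\]
Together with \eqref{eq:first} and \eqref{eq:last}, these inequalities prove the theorem.

\paragraph{Derivation of \eqref{eq:local}.}
Reveal $Z_1,\dots,Z_m,X_1,X_2,\dots$ in order. The conditional means of $\nu_i(g)$ form a martingale from $\mu_i(g)$ to $\nu_i(g)$. Its first $m$ increments have conditional range at most $1/m$, and the later ones have conditional ranges at most $1/k$ for $k>m$. The squared ranges sum to at most $2/m$, so the Azuma--Hoeffding inequality gives the tail bound $2e^{-mt^2}$. By Lemma~\ref{lem:det} and \eqref{eq:one}, passing to $\Pi_{\mu,m}$ multiplies the law of row $i$ by $1-\nu_i(\kappa_{ii})\le H$. \qed

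\subsection{Proof of Theorem \ref{thm:minimax}.}
For the lower bound we may assume $n>3H$. For $\mu\in\cC$, the prior $\Pi_{\mu,m}$ is carried by $\cC$. Theorem~\ref{thm:local} with $m=\lceil\sqrt{nH}\,\rceil$ and Theorem~\ref{thm:cov} give
\[
\mathcal R_n\ge\bigl(1-O(\sqrt{H/n})\bigr)\frac{\tr(W\Sigma(\mu))}{n+3H}.
\]
Take the supremum over $\mu$.

For the upper bound we first show that
\begin{equation}\label{eq:diam}
\|v(\nu)-v(\mu)\|_W^2\le\pi^2d\Lambda\qquad\text{for all }\mu,\nu\in\cC.
\end{equation}
The segment $(1-t)\mu+t\nu$ lies in $\cC$. Along it, $dv/dt=\sum_i(\nu_i-\mu_i)(\xi_i)\,Ge_i$. The formula for the variance of a mixture gives $\sigma_i^2\ge t(1-t)[(\nu_i-\mu_i)(\xi_i)]^2$. Hence
\[
\Bigl\|\frac{dv}{dt}\Bigr\|_W\le\frac{\sum_i\sigma_i\|Ge_i\|_W}{\sqrt{t(1-t)}}\le\sqrt{\frac{d\Lambda}{t(1-t)}},
\]
and integration proves \eqref{eq:diam}.

Condition on a value of $N$ with $\max_iN_i\le L$. Algorithm~\ref{alg} then returns $\tilde v$ with sample sizes $n_i\ge n-L$. By Lemma~\ref{lem:det}, deleting samples can only increase $\E\Phi(\hat\mu)$. So by \eqref{eq:tilt} and Theorem~\ref{thm:cov}, the conditional risk is at most $\Lambda/(n-L-3H)$.

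The event $\max_iN_i>L$ has probability at most $de^{-L/H}\le1/(16dn^2)$. The output is always the value function of a model in $\cC$. By \eqref{eq:diam}, this event contributes at most $\Lambda/n^2$ to the risk. \qed

\subsection{Proof of Theorem \ref{thm:admissible}.}
Say that a data set has type $(T_1,\dots,T_d)$ if $T_i\subset E_i$ is the set of distinct samples in stack $i$. We use induction on $\sum_i|T_i|$.

Fix a type, and take any $\mu$ such that $\mu_i$ has support exactly $T_i$. Data sets that omit a point of some $T_i$ contribute equally to the two risks, by the induction hypothesis. There are no such data sets in the base case. Therefore
\[
\sum_{X}\ \prod_{i}\prod_{z\in T_i}\mu_i(\{z\})^{n_X(i,z)}\,
\Bigl(\E\|\delta(X)-v(\mu)\|_W^2-\|\hat v(X)-v(\mu)\|_W^2\Bigr)\le0 .
\]
Here $X$ runs over the data sets of the given type, $n_X(i,z)\ge1$ counts the occurrences of $z$ in stack $i$, and $\E$ averages over the randomization of $\delta$.

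Multiply by $D(\mu)/\prod_{i,z}\mu_i(\{z\})$ and integrate over the product of the probability simplices on the $T_i$. For each $X$, the factor $\prod_{i,z}\mu_i(\{z\})^{n_X(i,z)-1}$ is a positive multiple $c_X$ of the density of independent Dirichlet rows. The mean of these rows is the empirical model $\hat\mu(X)$. Applying \eqref{eq:pyth} to both losses gives
\[
\sum_Xc_X\,D(\hat\mu(X))\,\E\|\delta(X)-\hat v(X)\|_W^2\le0.
\]
Every term must vanish, which completes the induction. \qed

\appendix
\section{Proof of Corollary \ref{cor:constant}}
By Theorem~\ref{thm:minimax}, it suffices to compute $\Lambda=\sup_\mu\Sigma_{ss}(\mu)$ for a given state $s$. The first example of Section~\ref{sec:examples} with $q_s=1/(3H)$ gives $\Lambda\ge(\frac{27}{256}-O(1/H))H^3$.

For the upper bound, put $\bar v=v/H\in[0,1]^d$, $u=\bar v_s$ and $\rho_i=G_{si}/H$. Then $\sum_i\rho_i=1$ and $\sum_i\rho_ib_i=u$. Let $h_i=\bar v_i(1-\bar v_i)$ and $\zeta_i=b_i(1-\bar v_i)^2+(1-b_i)\bar v_i^2$. The Bellman equation gives
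\[
(Ah)_i=(1-\gamma)\zeta_i+\gamma\sum_jP_{ij}(\bar v_j-\bar v_i)^2\ge0 .
\]
Set $S_i=G_{si}(Ah)_i$ and $T_i=S_i-\rho_i\zeta_i\in[0,S_i]$, so that $\sum_iS_i=u(1-u)$. A reward has standard deviation at most $1/2$, so the triangle inequality gives
\[
\Sigma_{ss}^{1/2}\le\frac H2+\Bigl(H^3\sum_i\rho_iT_i\Bigr)^{1/2}.
\]
It remains to show that $\sum_i\rho_iT_i\le27/256$.

Let $\alpha=3/8$, and let $\beta(t)=(t-\alpha)_+^2/(4t)$ with $\beta(0)=0$. This function is nondecreasing. We claim that
\begin{equation}\label{eq:claim}
\rho_iT_i\le\alpha S_i+\beta(u)\,\rho_ib_i+\beta(1-u)\,\rho_i(1-b_i).
\end{equation}
Summing \eqref{eq:claim} bounds $\sum_i\rho_iT_i$ by
\[
\alpha u(1-u)+\tfrac14(u-\alpha)_+^2+\tfrac14(1-u-\alpha)_+^2 .
\]
This function is symmetric about $1/2$ and convex on $[3/8,5/8]$. On $[5/8,1]$ it equals $\frac{27}{256}-\frac18(u-\frac34)^2$. Its maximum is therefore $27/256$.

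We now prove \eqref{eq:claim}. It is clear if $\rho_i\le\alpha$, so let $\rho_i>\alpha$. By the symmetry $b\mapsto\mathbf 1-b$, we may assume $x:=\bar v_i\ge1/2$. Put
\[
y=1-x,\quad F=\frac{G_{si}}{G_{ii}},\quad g=\frac{G_{ii}}H,\quad a=gb_i,\quad t=(g-a)x,\quad \alpha'=\frac\alpha F .
\]
Here $F$ is the probability that the killed chain started at $s$ visits $i$. Thus $F\le1$ and $G_{sj}\ge FG_{ij}$ for all $j$. It follows that $\alpha'\ge3/8$ and $Fx\le u$. Also $\rho_i=Fg$ and $a\le x$.

Since $Ah\ge0$, we have $G_{ii}(Ah)_i\le h_i$, that is, $S_i\le Fxy$. The Cauchy--Schwarz inequality gives $g^2\zeta_i\ge(ay+t)^2$. Hence
\begin{align*}
\frac{\rho_iT_i-\alpha S_i}{F^2}&\le(g-\alpha')xy-(ay+t)^2\\
&=ay(x^2-\alpha')-y(x-a)(\alpha'-ay)+\bigl[ty(1-2a)-t^2\bigr].
\end{align*}
Because $t\ge0$, the bracket is at most $y^2(\frac12-a)_+^2$. This is at most $y(x-a)(\alpha'-ay)$. Indeed, $(\frac12-a)_+\le x-a$, and $ay+y(\frac12-a)_+\le xy\le\frac14\le\alpha'$.

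Finally, the arithmetic--geometric mean inequality gives $xy(x^2-\alpha')\le\frac14(x-\alpha')_+^2$. Therefore
\[
\rho_iT_i-\alpha S_i\le F^2a\,\frac{(x-\alpha')_+^2}{4x}=\rho_ib_i\,\beta(Fx)\le\rho_ib_i\,\beta(u),
\]
which proves \eqref{eq:claim}. \qed

\end{document}
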